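\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}

\title{Matrix Completion with a Spectral Scaled Student Prior:\\ a Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the oracle inequality stated by Mai (2021) for matrix completion with a spectral scaled Student prior. As printed, the inequality is false, even for a noiseless matrix of rank two, because the prior is unbounded. Once the prior is truncated, the inequality holds with the same temperature, the same rate and a leading constant below 2. It then holds for every sampling distribution and for all comparison matrices covered by the original argument. Our proof is short and self-contained. The Cauchy--Schwarz inequality replaces the PAC-Bayesian machinery, and everything needed about the prior comes from one rank-one determinant identity.
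\end{abstract}

\section{Introduction}

Matrix completion asks for an $m\times p$ matrix to be estimated from $n$ of its entries, possibly observed with noise. Recommender systems are the standard application \cite{netflix}, and the first guarantees were obtained for nuclear norm methods \cite{CR,KLT}. For matrices of rank $r$, the mean squared error cannot in general be of smaller order than $r(m+p)/n$ \cite{KLT}.

Bayesian methods replace the penalty by a prior that favours low rank \cite{SM,Yang}. Mai and Alquier \cite{MA15} proved an oracle inequality for a bounded factorization prior, with leading constant 3 and no condition on the sampling distribution. Theorem 1 of Mai \cite{Mai21} states such an inequality for the spectral scaled Student prior, with a leading constant below 2. Its proof imports three results. The first is the PAC-Bayesian bound of \cite{MA15}, which rests on two applications of Bernstein's inequality and on the Donsker--Varadhan formula. The other two are lemmas of Dalalyan \cite{Dal} on the moments of the prior and on its Kullback--Leibler divergence from a translate.

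The bound of \cite{MA15}, however, is proved only for priors on matrices with bounded entries, and the Student prior is not of this kind. Later papers \cite{MA22,Mai22} keep the PAC-Bayesian method and clip the entries, a step they present as technical.

In this paper we show that the theorem of \cite{Mai21} is false for the untruncated prior, so that it cannot be proved as printed. We then give an elementary proof of the corrected theorem. The proof uses none of the three imported results, and it involves no Bernstein inequality, divergence or variational formula. It consists of Lemmas \ref{lem:general} and \ref{lem:prior} and one further display, all in Appendix \ref{sc:proofs}.

\section{Bayesian matrix completion}

\subsection{Model}

Let $M^*\in\mathbb{R}^{m\times p}$ be unknown and let $1\le n<mp$. The data are the pairs $(X_i,Y_i)$ with
\[
Y_i=M^*_{X_i}+\mathcal{E}_i,\qquad i=1,\dots,n.
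\]
The positions $X_i$ are independent, with a common law $\Pi$ on $\{1,\dots,m\}\times\{1,\dots,p\}$. This is the sampling model of \cite{MA15}, on which \cite{Mai21} relies. Write $r_n(M)=\frac1n\sum_i(Y_i-M_{X_i})^2$. A prior $\mu$ and a number $\lambda>0$ define a posterior and its mean,
\[
\hat\rho^{\mu}_\lambda(dM)\propto e^{-\lambda r_n(M)}\mu(dM),
\qquad
\hat M^{\mu}_\lambda=\int M\,\hat\rho^{\mu}_\lambda(dM).
\]

\subsection{The spectral scaled Student prior and its truncation}

For $\tau>0$, the spectral scaled Student prior has density
\begin{equation}\label{eq:prior}
\pi(M)\propto\det(\tau^2\mathbf{I}_m+MM^\top)^{-(m+p+2)/2}.
\end{equation}
Let $L$ be the bound in Assumption \ref{as:bounded} below, and let $\mathcal{B}=\{M:\|M\|_\infty\le 2L\}$, where $\|M\|_\infty=\max_{ij}|M_{ij}|$. The constants of \cite{MA15,Mai21} were computed for matrices in this box. Let $T$ clip each entry of a matrix to $[-2L,2L]$, and let $\pi_T$ be the law of $T(M)$ when $M\sim\pi$. Thus
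\[
\hat M^{\pi_T}_\lambda=\frac{\int T(M)\,e^{-\lambda r_n(T(M))}\pi(M)\,dM}{\int e^{-\lambda r_n(T(M))}\pi(M)\,dM}.
\]
Clipping in this way is due to \cite{MA22}, where the level is $L$. Everything below holds for any level between $L$ and $2L$. One may also condition on $\mathcal{B}$ instead of clipping; see Proposition \ref{prop:cond}.

\subsection{Theoretical guarantees}

The assumptions and the constants are those of \cite{Mai21}.

\begin{assume}\label{as:bounded}
$\|M^*\|_\infty\le L$ for a known $L>0$.
\end{assume}

\begin{assume}\label{as:noise}
The $\mathcal{E}_i$ are centred, and independent of each other and of the positions. For known $\sigma,\xi>0$ they satisfy $\E\mathcal{E}_i^2\le\sigma^2$ and $\E|\mathcal{E}_i|^k\le\sigma^2k!\,\xi^{k-2}$ for all $k\ge3$.
\end{assume}

We write $\|A\|_F$ for the Frobenius norm and $\|A\|_{F,\Pi}^2=\sum_{ij}\Pi_{ij}A_{ij}^2$. Set $C_1=8\sigma^2+18L^2$ and $C_2=24L\xi+36L^2$, and fix
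\begin{equation}\label{eq:C}
C>C_2+\tfrac32C_1=24L\xi+12\sigma^2+63L^2 .
\end{equation}
The inequality under study, for an integer $r\ge1$ and a set $\mathcal{M}$ of comparison matrices, is
\begin{equation}\label{eq:oracle}
\|\hat M-M^*\|_{F,\Pi}^2\le\inf_{\bar M\in\mathcal{M}}(1+\delta)\|\bar M-M^*\|_{F,\Pi}^2
+\frac{\mathcal{C}\,r(m+p)\log(mp)}{n}+\frac{\mathcal{C}}{n}\log\frac2\varepsilon .
\end{equation}
Theorem 1 of \cite{Mai21} asserts it with probability at least $1-\varepsilon$ for $\hat M=\hat M^\pi_{n/C}$ and $\mathcal{M}=\{\rank\bar M\le r\}$. There $\delta\in(0,1)$, the constant $\mathcal{C}$ depends only on $\sigma,L,\xi$ and the chosen $C$, and the proof takes $\tau^2=r(m+p)/(mpn)$. Section \ref{sc:counter} disproves this assertion. The corrected statement follows; its proof is in Appendix \ref{sc:proofs}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:bounded} and \ref{as:noise} hold. Let $\hat M=\hat M^{\pi_T}_{n/C}$ and $\delta=2C_1/(2C-C_1)\in(0,1)$. For every $\Pi$, every $\tau>0$ and every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$, all $\bar M\in\mathbb{R}^{m\times p}$ satisfy
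\begin{equation}\label{eq:main}
\begin{split}
\|\hat M-M^*\|_{F,\Pi}^2\le{}&(1+\delta)\|\bar M-M^*\|_{F,\Pi}^2+2\tau^2\\
&+\frac{3C}{n}\left[\rank(\bar M)(m+p)\log\Big(1+\frac{\|\bar M\|_F}{\tau}\Big)+\log\frac1\varepsilon\right].
\end{split}
\end{equation}
In particular, if $(mp)^{-2}\le\tau^2\le r(m+p)/n$, then \eqref{eq:oracle} holds on the same event, with
\[
\mathcal{C}=3+3C\big(3+\log_2(1+L)\big),\qquad
\mathcal{M}=\{\bar M:\rank\bar M\le r,\ \|\bar M\|_F\le(1+2L)mp\}.
\]
If moreover $\min_{ij}\Pi_{ij}\ge(mp)^{-2}$, the condition on $\|\bar M\|_F$ can be dropped.
\end{theorem}

The range of $\tau$ contains the value chosen in \cite{Mai21}. It also contains $\tau^2=1/n$, which serves for all ranks at once. Our $\delta$ is slightly smaller than the one produced in \cite{Mai21}, which has $C-C_2$ in place of $C$.

The statement in \cite{Mai21} puts no condition on the size of $\bar M$, but its proof replaces $\|\bar M\|_F$ by $\sqrt{mp}$. The set $\mathcal{M}$ above contains every matrix of rank at most $r$ for which that step is valid. For an arbitrary $\Pi$ and still larger $\bar M$ we prove only \eqref{eq:main}, which keeps $\|\bar M\|_F$ inside the logarithm, as does \cite{MA22}.

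\section{Counterexamples for the untruncated prior}\label{sc:counter}

The first example shows that no fixed choice of $\tau$ and $\lambda$ rescues the printed theorem. The second shows that it also fails without noise and at a fixed confidence level. Neither is used in the proof of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:counter}
Let $\hat M=\hat M^\pi_\lambda$, and let $\mathcal{M}$ be any set containing $M^*$.
\begin{enumerate}
\item[(a)] Let $M^*=0$, let $\Pi$ be uniform, and let the noise have density $e^{-|x|}/2$, so that $\sigma^2=2$ and $\xi=1$. For any $m,p,n,r,\tau,\lambda$ and $\mathcal{C}$, there is an $\varepsilon\in(0,1)$ for which \eqref{eq:oracle} fails with probability greater than $\varepsilon$.
\item[(b)] Let the noise be zero and fix $C>0$. Take $p=m$, $n=m^2-1$, $r=2$, $\lambda=n/C$ and $\tau^2=r(m+p)/(mpn)$. For all large $m$ there are a law $\Pi$ and a matrix $M^*$ of rank two, with $\|M^*\|_\infty=1$, such that
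\[
\mathbb{P}\Big(\|\hat M-M^*\|_{F,\Pi}^2\ge n^{-1/3}/169\Big)\ge1/3 .
\]
For $\varepsilon=1/4$, the right side of \eqref{eq:oracle} is only $O(n^{-1/2}\log n)$.
\end{enumerate}
\end{proposition}

In (a), the heavy tails of the prior let the estimator follow an outlier. In (b), the posterior sees three entries of the block $\left(\begin{smallmatrix}h&1\\1&0\end{smallmatrix}\right)$, with $h$ small. It completes them to a nearly singular block, and so puts a value of order $1/h$ in the fourth position. The proofs are in Appendix \ref{sc:other}.

\section{Conclusion}

The oracle inequality of \cite{Mai21} fails for the unbounded Student prior and holds after truncation. Only two properties of the prior matter: its entries are centred with variance $\tau^2$, and a rank-one shift changes its density by a controlled factor. We have not settled whether the norm condition on $\mathcal{M}$ in Theorem \ref{thm:main} can be dropped for every sampling distribution.

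\appendix
\section{Appendix}

\subsection{Further related work}

The result closest to Theorem \ref{thm:main} is Theorem 1 of \cite{MA22}. It treats the clipped estimator in reduced rank regression with missing responses, a model that includes ours. Up to constants and tuning it gives \eqref{eq:main}. Our contribution is therefore the proof, together with the counterexamples, for which we know of no earlier source.

Lemma \ref{lem:general} bounds the risk by a prior integral of the exponentiated risk. Bounds of this form go back at least to Zhang \cite{Zhang}, and Wang and Yang \cite[Section 3]{WY} derive a very similar one from a pair of PAC-Bayesian inequalities. Treating the numerator and the denominator of a posterior separately, as we do, is standard in the study of contraction rates \cite{GGV,BPY,SyM}.

The idea of comparing a Student prior with its translate is due to Dalalyan and Tsybakov \cite{DT} for vectors and to Dalalyan \cite{Dal} for matrices. Lemma \ref{lem:prior}(b) is a pointwise counterpart of Lemma 2 of \cite{Dal}. Lemma \ref{lem:prior}(a) is a classical property of matrix $t$ distributions \cite[Chapter 4]{GN}, and it contains Lemma 1 of \cite{Dal}. We obtain both parts by varying a single column.

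\subsection{Special cases and the conditioned prior}

The two corollaries in \cite{Mai21} hold for the truncated estimator with no norm condition. Indeed, the uniform law has $\Pi_{ij}\ge(mp)^{-2}$, and $\|M^*\|_F\le L\sqrt{mp}$.

\begin{corollary}
In Theorem \ref{thm:main}, let $(mp)^{-2}\le\tau^2\le r(m+p)/n$. If $\Pi$ is uniform, then \eqref{eq:oracle} holds with the infimum over all matrices of rank at most $r$. If $\rank M^*\le r$, then for every $\Pi$ it holds with the infimum replaced by zero.
\end{corollary}

A second repair keeps the posterior $\hat\rho^\pi_\lambda$ of \cite{Mai21} and takes its mean conditionally on $\mathcal{B}$. This amounts to using the prior $\pi(\cdot\mid\mathcal{B})$.

\begin{proposition}\label{prop:cond}
Under Assumptions \ref{as:bounded} and \ref{as:noise}, let $\tau^2=r(m+p)/(mpn)$ and $\hat M=\hat M^{\pi(\cdot\mid\mathcal{B})}_{n/C}$. For every $\Pi$, inequality \eqref{eq:oracle} holds with probability at least $1-\varepsilon$ for $\mathcal{M}=\{\rank\bar M\le r,\ \|\bar M\|_\infty\le L\}$, with $\delta$ as in Theorem \ref{thm:main} and $\mathcal{C}$ depending only on $C$ and $L$.
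\end{proposition}

\subsection{Proof of the main theorem}\label{sc:proofs}

Put
\[
D(M)=\|M-M^*\|_{F,\Pi}^2,\qquad\lambda=\frac nC,\qquad\theta=\frac{4\sigma^2+9L^2}{C},\qquad\alpha=(1-\theta)\lambda,\qquad\beta=(1+\theta)\lambda .
\]
By \eqref{eq:C} we have $\theta=C_1/(2C)<1/3$. Hence $\beta/\alpha=1+\delta<2$ and $1/\alpha\le3C/(2n)$.

We begin with a bound that is valid for any prior on the box.

\begin{lemma}\label{lem:general}
Let $\mu$ be a probability measure on $\mathcal{B}$ and let $Q=\int e^{-\beta D}d\mu$. With probability at least $1-\varepsilon$,
\[
\alpha D(\hat M^\mu_\lambda)\le\log\frac1Q+2\log\frac1\varepsilon .
\]
\end{lemma}

\begin{proof}
Expanding the exponential gives two scalar bounds:
\begin{align*}
\E e^{t\mathcal{E}_i}&\le1+\sigma^2t^2\Big(\frac12+\sum_{k\ge1}4^{-k}\Big)\le e^{\sigma^2t^2}&&\text{if }|t|\xi\le1/4,\\
e^x&\le1+x+\frac{x^2}{2}\sum_{k\ge0}9^{-k}=1+x+(3x/4)^2&&\text{if }|x|\le1/3.
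\end{align*}
Fix $M\in\mathcal{B}$ and let $u_i=(M-M^*)_{X_i}$, so that $|u_i|\le3L$ and $\E u_i^2=D(M)$. The quantity $S(M)=\lambda\big(r_n(M)-r_n(M^*)\big)$ is the sum of the independent variables $S_i=(u_i^2-2u_i\mathcal{E}_i)/C$. Take $t=\mp2u_i/C$ and $x=(\pm1+4\sigma^2/C)u_i^2/C$. By \eqref{eq:C}, $|t|\xi\le1/4$ and $|x|\le4u_i^2/(3C)\le1/3$. Therefore
\[
\E\big[e^{\pm S_i}\mid X_i\big]\le e^x\le1+x+u_i^4/C^2\le1+(\theta\pm1)u_i^2/C .
\]
Take expectations, use $1+y\le e^y$, and multiply over $i$:
\begin{equation}\label{eq:mgf}
\E e^{-S(M)}\le e^{-\alpha D(M)},\qquad\E e^{S(M)}\le e^{\beta D(M)} .
\end{equation}

Now let
\[
Z=\int e^{-S}d\mu,\qquad U=\int e^{\alpha D-S}d\mu,\qquad V=\int e^{S-2\beta D}d\mu .
\]
The posterior is $Z^{-1}e^{-S}d\mu$ and $e^{\alpha D}$ is convex. Jensen's inequality and the Cauchy--Schwarz bound $Q^2\le ZV$ thus give
\[
e^{\alpha D(\hat M^\mu_\lambda)}\le U/Z\le UV/Q^2 .
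\]
By \eqref{eq:mgf} and Fubini's theorem, $\E U\le1$ and $\E V\le Q$. So $\E\sqrt{UV}\le\sqrt Q$, again by Cauchy--Schwarz. By Markov's inequality, $UV\le Q/\varepsilon^2$ with probability at least $1-\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:prior}
\begin{enumerate}
\item[(a)] If $W\sim\pi$, each submatrix of $W$ has the law \eqref{eq:prior} for its own dimensions, with the same $\tau$. In particular, each entry has mean $0$ and variance $\tau^2$.
\item[(b)] For all $A,W\in\mathbb{R}^{m\times p}$ we have $\pi(A+W)\ge e^{-\kappa(A)}\pi(W)$, where
\[
\kappa(A)=\rank(A)(m+p+2)\log(1+\|A\|_F/\tau).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w$ be a column of $W$, let $W'$ consist of the other columns, and let $G=\tau^2\mathbf{I}_m+W'W'^\top$. With $|\cdot|$ the Euclidean norm, $\det(G+ww^\top)=\det(G)(1+|G^{-1/2}w|^2)$. Hence
\begin{equation}\label{eq:column}
\pi(W)\propto\det(G)^{-(m+p+2)/2}\,g(w)^{-(m+p+2)},\qquad g(w)=\big(1+|G^{-1/2}w|^2\big)^{1/2}.
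\end{equation}

(a) Integrate \eqref{eq:column} over $w$ by substituting $w=G^{1/2}y$. The result is a finite constant times $\det(G)^{-(m+p+1)/2}$, which is \eqref{eq:prior} for $W'$. Rows can be removed in the same way, because $\det(\mathbf{I}_m+WW^\top/\tau^2)=\det(\mathbf{I}_p+W^\top W/\tau^2)$. A single entry thus has density proportional to $(\tau^2+x^2)^{-2}$, whose mean is $0$ and whose variance is $\tau^2$. The same computation shows that \eqref{eq:prior} is integrable.

(b) We have $g\ge1$, and $g$ is $1/\tau$-Lipschitz because $G\succeq\tau^2\mathbf{I}_m$. So $g(w+a)\le(1+|a|/\tau)g(w)$. By \eqref{eq:column}, adding a vector $a$ to one column divides the density by at most $(1+|a|/\tau)^{m+p+2}$. Since $\pi(WO)=\pi(W)$ for every orthogonal $O$, the same is true of adding $av^\top$ for any unit vector $v$. By the singular value decomposition, $A$ is a sum of $\rank(A)$ such matrices, each with $|a|\le\|A\|_F$.
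\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:general} with $\mu=\pi_T$. Assumption \ref{as:bounded} gives $D(T(M))\le D(M)$. For any $\bar M$, substitute $M=\bar M+W$ to obtain
\begin{equation}\label{eq:Q}
\begin{split}
Q&\ge\int e^{-\beta D(\bar M+W)}\pi(\bar M+W)\,dW\\
&\ge e^{-\kappa(\bar M)}\int e^{-\beta D(\bar M+W)}\pi(W)\,dW
\ \ge\ e^{-\kappa(\bar M)-\beta(D(\bar M)+\tau^2)} .
\end{split}
\end{equation}
The second step is Lemma \ref{lem:prior}(b). The third is Jensen's inequality with Lemma \ref{lem:prior}(a). The event in Lemma \ref{lem:general} does not depend on $\bar M$, and on it
\[
D(\hat M)\le\frac\beta\alpha\big(D(\bar M)+\tau^2\big)+\frac{\kappa(\bar M)+2\log(1/\varepsilon)}{\alpha}.
\]
Since $m+p+2\le2(m+p)$, this proves \eqref{eq:main}.

To deduce \eqref{eq:oracle}, note that $mp\ge2$. For $\tau$ in the stated range we have $2\tau^2\le3r(m+p)\log(mp)/n$, and for $\bar M\in\mathcal{M}$,
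\[
\log(1+\|\bar M\|_F/\tau)\le\log\big((2+2L)(mp)^2\big)\le\big(3+\log_2(1+L)\big)\log(mp).
\]
Finally, suppose that $\min_{ij}\Pi_{ij}\ge(mp)^{-2}$. As $D(0)\le L^2$, only matrices with $D(\bar M)\le L^2$ matter in the infimum. These satisfy $\|\bar M\|_F\le mp\,\|\bar M\|_{F,\Pi}\le2Lmp$.
\end{proof}

\subsection{Proofs of the propositions}\label{sc:other}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
(a) We have $\nabla\log\pi(M)=-(m+p+2)(\tau^2\mathbf{I}_m+MM^\top)^{-1}M$. Since $s/(\tau^2+s^2)\le1/(2\tau)$, the operator norm of this matrix is at most $(m+p+2)/(2\tau)$, and so is the absolute value of each entry.

Suppose that the position $j=X_1$ is observed $N\ge1$ times, with average response $\bar Y$. The derivative of the log posterior density with respect to $M_j$ is
\[
-\frac{2\lambda N}{n}(M_j-\bar Y)+\partial_j\log\pi(M).
\]
It is integrable under the posterior, and its mean is zero because the density vanishes as $M_j\to\pm\infty$. Hence $|\hat M_j-\bar Y|\le c$, where $c=n(m+p+2)/(4\lambda\tau)$.

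Let $t>c$ and $\varepsilon=\frac12(e^{-t}/2)^n$. With probability $2\varepsilon$ all the noise variables exceed $t$, and then $D(\hat M)\ge(t-c)^2/(mp)$. The right side of \eqref{eq:oracle} is an affine function of $t$, so it is smaller than this for large $t$.

\medskip
(b) Let $h=n^{-1/3}$. Let $M^*$ and $\Pi$ vanish outside the upper left $2\times2$ block, and on this block let
\[
M^*=\begin{pmatrix}h&1\\1&0\end{pmatrix},\qquad\Pi_{22}=\frac1n,\qquad\Pi_{11}=\Pi_{12}=\Pi_{21}=\frac{1-1/n}{3}.
\]
With probability tending to $1/e>1/3$, the position $(2,2)$ is never observed and each of the other three is observed at least $n/4$ times. We work on this event and take $n$ large. Note that $\tau^2=4/(mn)$, so $\tau$ is of order $n^{-3/4}$.

The function $r_n$ depends only on the block. By Lemma \ref{lem:prior}(a), we may therefore let $\pi$ be the $2\times2$ prior on $M=\left(\begin{smallmatrix}x&y\\z&w\end{smallmatrix}\right)$. Write $\hat\rho$ for the posterior. The determinant
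\[
\det(\tau^2\mathbf{I}_2+MM^\top)=\tau^4+\tau^2(x^2+y^2+z^2+w^2)+(xw-yz)^2
\]
is a quadratic in $w$, symmetric about $f=xyz/(\tau^2+x^2)$. As $r_n$ does not involve $w$, the posterior mean of $w$ given $(x,y,z)$ is $f$.

There is no noise, so $\int r_n(M^*+W)\pi(W)\,dW=\tau^2$. Since $\|M^*\|_F\le2$, the argument of \eqref{eq:Q} gives
\[
\int e^{-\lambda r_n}d\pi\ge(1+2/\tau)^{-12}e^{-\lambda\tau^2}\ge n^{-13}.
\]
Let $\mathcal{G}$ be the set where $x,y,z$ are within $h/2$ of $h,1,1$ respectively. Outside $\mathcal{G}$ we have $\lambda r_n\ge nh^2/(16C)$. Since $\int|w|\,d\pi\le\tau$, it follows that
\[
\int_{\mathcal{G}^c}(1+|w|)\,d\hat\rho\le(1+\tau)\,n^{13}\exp\big(-n^{1/3}/(16C)\big)\longrightarrow0 .
\]
On $\mathcal{G}$ we have $\tau\le x\le3h/2$ and $yz\ge1/4$, so $f\ge yz/(2x)\ge1/(12h)$. Consequently $\hat M_{22}=\int_{\mathcal{G}}f\,d\hat\rho+o(1)\ge1/(13h)$, and
\[
D(\hat M)\ge\Pi_{22}\hat M_{22}^2\ge n^{-1/3}/169 .\qedhere
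\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cond}]
If $mp\tau^2>L^2/2$, then $D(\hat M)\le9L^2\le18r(m+p)/n$ and we are done. Otherwise the set $\mathcal{A}=\{\|W\|_\infty\le L\}$ has $\pi(\mathcal{A})\ge1/2$, by Lemma \ref{lem:prior}(a), Chebyshev's inequality and a union bound. Given $\mathcal{A}$, the entries of $W$ are centred by symmetry and have variance at most $2\tau^2$. For $\bar M\in\mathcal{M}$ we have $\bar M+\mathcal{A}\subset\mathcal{B}$, and on $\mathcal{B}$ the density of $\mu=\pi(\cdot\mid\mathcal{B})$ is at least $\pi$. Restricting the integrals in \eqref{eq:Q} to $\mathcal{A}$ therefore gives
\[
Q\ge\tfrac12\,e^{-\kappa(\bar M)-\beta(D(\bar M)+2\tau^2)} .
\]
The proof ends like that of Theorem \ref{thm:main}. The additional terms total at most $2\tau^2+3C\log(2)/(2n)$ and are absorbed into $\mathcal{C}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{netflix} J.~Bennett and S.~Lanning. The Netflix prize. In \emph{Proceedings of KDD Cup and Workshop}, 2007.

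\bibitem{BPY} A.~Bhattacharya, D.~Pati and Y.~Yang. Bayesian fractional posteriors. \emph{Ann. Statist.} 47, 2019.

\bibitem{CR} E.~J. Cand\`es and B.~Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.} 9, 2009.

\bibitem{Dal} A.~S. Dalalyan. Exponential weights in multivariate regression and a low-rankness favoring prior. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56:1465--1483, 2020.

\bibitem{DT} A.~S. Dalalyan and A.~B. Tsybakov. Mirror averaging with sparsity priors. \emph{Bernoulli} 18, 2012.

\bibitem{GGV} S.~Ghosal, J.~K. Ghosh and A.~W. van der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 2000.

\bibitem{GN} A.~K. Gupta and D.~K. Nagar. \emph{Matrix Variate Distributions}. Chapman \& Hall/CRC, 2000.

\bibitem{KLT} V.~Koltchinskii, K.~Lounici and A.~B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39, 2011.

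\bibitem{Mai21} T.~T. Mai. PAC-Bayesian matrix completion with a spectral scaled Student prior. arXiv:2104.08191, 2021.

\bibitem{Mai22} T.~T. Mai. From bilinear regression to inductive matrix completion: a quasi-Bayesian analysis. arXiv:2210.15290, 2022.

\bibitem{MA15} T.~T. Mai and P.~Alquier. A Bayesian approach for noisy matrix completion: optimal rate under general sampling distribution. \emph{Electron. J. Stat.} 9, 2015. arXiv:1408.5820.

\bibitem{MA22} T.~T. Mai and P.~Alquier. Optimal quasi-Bayesian reduced rank regression with incomplete response. arXiv:2206.08619, 2022.

\bibitem{SM} R.~Salakhutdinov and A.~Mnih. Bayesian probabilistic matrix factorization using Markov chain Monte Carlo. In \emph{Proceedings of ICML}, 2008.

\bibitem{SyM} N.~Syring and R.~Martin. Gibbs posterior concentration rates under sub-exponential type losses. \emph{Bernoulli} 29, 2023.

\bibitem{WY} C.~Wang and Y.~Yang. PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219, 2026.

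\bibitem{Yang} L.~Yang, J.~Fang, H.~Duan, H.~Li and B.~Zeng. Fast low-rank Bayesian matrix completion with hierarchical Gaussian prior models. \emph{IEEE Trans. Signal Process.} 66, 2018.

\bibitem{Zhang} T.~Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Trans. Inform. Theory} 52, 2006.

\end{thebibliography}

\end{document}
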